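# Nonsingular B-Subdifferentials in Nonlinear Semidefinite Programming: Strong Regularity or a Fold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex quadratic semidefinite programming, Qi proved that a KKT triple is strongly regular if and only if every element of the B-subdifferential of the KKT mapping is nonsingular. We determine what this nonsingularity means at an arbitrary KKT triple of a nonlinear program or variational inequality with smooth equality constraints and one semidefinite constraint. We assume no convexity, monotonicity, local optimality or strict complementarity. The B-subdifferential is nonsingular if and only if the KKT mapping is locally a Lipschitz homeomorphism or a Lipschitz fold. Nonsingularity therefore leaves at most two nearby solutions to each slightly perturbed KKT system, whatever the order of the matrices. The signs of two explicit determinants tell the two cases apart. Folds occur in nonconvex quadratic problems, and they violate the second-order necessary conditions of both the primal problem and its Wolfe dual. With several semidefinite constraints the dichotomy fails, but a version of the determinant test remains true.

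**Key words:** Nonlinear semidefinite programming, strong regularity, B-subdifferential, fold, local duality.

**AMS subject classification:** 90C31, 90C22, 90C33, 49J53

## 1 Introduction

Two regularity conditions are central to the local analysis of KKT systems. Robinson's strong regularity [18] governs stability under perturbations. Nonsingularity of the B-subdifferential is the usual hypothesis for fast convergence of the semismooth Newton method [17]. This paper describes the gap between the two for problems with a semidefinite constraint.

Consider the nonlinear semidefinite program

$$
(NSDP)\qquad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathcal S^n_+ . \tag{1}
$$

Here $\mathcal X$ is a Euclidean space, $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product, and $\mathcal S^n_+$ is the positive semidefinite cone. The functions $f$, $h:\mathcal X\to\mathbb R^m$ and $g:\mathcal X\to\mathcal S^n$ are $C^2$. With $L(x,y,S)=f(x)-y^Th(x)-\langle S,g(x)\rangle$, the Wolfe dual is

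$$
(NSDD)\qquad \max_{(x,y,S)}\ L(x,y,S)\quad\text{s.t.}\quad \nabla_xL(x,y,S)=0,\quad S\in\mathcal S^n_+ . \tag{2}
$$

We treat variational inequalities at the same time. Let $\varphi:\mathcal X\to\mathcal X$ be any $C^1$ mapping, and put

$$
\ell(x,y,S):=\varphi(x)-\nabla h(x)y-\nabla g(x)S,
$$

where $\nabla$ denotes the adjoint of the derivative. Problem (1) is the case $\varphi=\nabla f$. The KKT system with perturbation $w=(a,b,C)$ is

$$
\ell(x,y,S)=a,\quad h(x)=b,\quad g(x)-C\succeq0,\quad S\succeq 0,\quad\langle S,g(x)-C\rangle=0. \tag{3}
$$

A *KKT triple* is a solution $\bar u=(\bar x,\bar y,\bar S)$ for $w=0$. Equivalently, it is a zero of

$$
F(x,y,S):=\big(\ell(x,y,S),\ h(x),\ g(x)-\Pi(g(x)-S)\big), \tag{4}
$$

where $\Pi$ is the projection onto the positive semidefinite cone. The triple is *strongly regular* if system (3), with $\ell,h,g$ linearized at $\bar u$, has a unique solution near $\bar u$ for all small $w$, and this solution is Lipschitz in $w$. It is *BD-regular* if all elements of the B-subdifferential $\partial_BF(\bar u)$ are nonsingular.

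At a local minimizer of (1), Sun [21] showed that strong regularity is equivalent to constraint nondegeneracy together with the strong second-order sufficient condition, and also to nonsingularity of Clarke's Jacobian $\partial F(\bar u)=\operatorname{conv}\partial_BF(\bar u)$. The equivalence

$$
\text{BD-regularity}\iff\text{strong regularity} \tag{5}
$$

was proved by Chan and Sun [4] for linear SDP, and by Kong, Tunçel and Xiu [11] for linear symmetric cone programs. Qi [16, Thm. 3.14] obtained it for convex quadratic SDP from his local duality theory. The proofs in [4, 16] use convexity to draw the needed information from two special elements $W^0$ and $W^{\mathcal I}$ of $\partial_BF(\bar u)$.

Recent work on nonconvex problems starts from the Aubin property of the solution mapping of (3). This property implies strong regularity at local minimizers, by Chen, Chen, Sun and Zhang [5], and at arbitrary solutions of generalized equations over $C^2$-cone reducible sets, by Ma and Sun [13]. See also [9, 14]. The Aubin property includes solvability of all nearby systems, so these results do not say what BD-regularity alone implies. In another direction, [2, 7] study when some element of a generalized Jacobian is nonsingular.

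Our main result (Thm. 3.7) is that, at every KKT triple of (3),

$$
\text{BD-regularity}\iff\text{strong regularity, or } F\text{ is a Lipschitz fold}. \tag{6}
$$

The model of a fold is $(t,z)\mapsto(|t|,z)$. The crease is always the zero set of one ordered eigenvalue of $g(x)-S$. The two matrices used in [4, 16] decide which case occurs:

$$
\text{strong regularity}\iff\text{BD-regularity and }\det W^0\cdot\det W^{\mathcal I}>0. \tag{7}
$$

At a BD-regular triple, either local existence or local uniqueness of perturbed solutions therefore implies strong regularity (Cor. 3.8). For system (3), this contains the implication proved in [5, 13]. We also show that (5) holds whenever the primal or the dual second-order necessary condition does (Thm. 3.11), which includes Qi's convex case.

The paper is organized as follows. Section 2 reviews generalized Jacobians and reduces the problem to a positively homogeneous mapping. Section 3 contains the main results and two examples. Section 4 compares them with nonlinear programming (NLP), where (6) and (7) fail, and extends (7) to several semidefinite constraints. Section 5 concludes.

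## 2 Generalized Jacobians, Folds and a Local Reduction

### 2.1 Generalized Jacobians

The B-subdifferential of a locally Lipschitz mapping at a point is the set of limits of its derivatives along sequences of differentiability points tending to that point. We order eigenvalues as $\lambda_1(Z)\ge\lambda_2(Z)\ge\cdots$, and write $Z_+=\Pi(Z)$ and $Z_-=\Pi(-Z)$, so that $Z=Z_+-Z_-$.

The mapping $\Pi$ is differentiable exactly at the nonsingular matrices, and it is $C^1$ there (see [15]). If $Z=Q\operatorname{Diag}(\lambda)Q^T$ is nonsingular and $Q$ is orthogonal, then

$$
\Pi'(Z)Y=Q\big(\Omega\circ Q^TYQ\big)Q^T,\qquad \Omega_{ij}=\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|}, \tag{8}
$$

where $\circ$ is the Hadamard product.

Let $\bar A=P\Lambda P^T$ be a spectral decomposition of an arbitrary $\bar A\in\mathcal S^n$. Let $\alpha,\beta,\gamma$ index its positive, zero and negative eigenvalues, and put $p=|\beta|$. Denote by $\mathcal V_p$ the set $\partial_B\Pi(0)$ for the projection in $\mathcal S^p$. By [21, Prop. 2.2], $\partial_B\Pi(\bar A)$ consists of the operators

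$$
V(Y)=P\begin{bmatrix}\tilde Y_{\alpha\alpha}&\tilde Y_{\alpha\beta}&\Omega_{\alpha\gamma}\circ\tilde Y_{\alpha\gamma}\\ \tilde Y_{\beta\alpha}&V_\beta(\tilde Y_{\beta\beta})&0\\ \Omega_{\gamma\alpha}\circ\tilde Y_{\gamma\alpha}&0&0\end{bmatrix}P^T,\qquad \tilde Y=P^TYP,\quad V_\beta\in\mathcal V_p. \tag{9}
$$

The choices $V_\beta=0$ and $V_\beta=I$ give operators $V^0$ and $V^{\mathcal I}$. They are the limits of $\Pi'(Z)$ as $Z\to\bar A$ through nonsingular matrices with $|\alpha|$ and $|\alpha|+p$ positive eigenvalues, respectively.

At a KKT triple we take $\bar A=g(\bar x)-\bar S$, and let $H$ be the derivative of $\ell$ with respect to $x$ at $\bar u$. By [4, Lem. 1], $\partial_BF(\bar u)$ consists of the operators

$$
W(V)(\Delta x,\Delta y,\Delta S)=\begin{bmatrix}H\Delta x-\nabla h(\bar x)\Delta y-\nabla g(\bar x)\Delta S\\ h'(\bar x)\Delta x\\ g'(\bar x)\Delta x-V\big(g'(\bar x)\Delta x-\Delta S\big)\end{bmatrix},\qquad V\in\partial_B\Pi(\bar A). \tag{10}
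$$

We set $W^0=W(V^0)$ and $W^{\mathcal I}=W(V^{\mathcal I})$.

### 2.2 Mappings of Projection Type and Folds

Our proof uses an induction that requires a class of mappings larger than (4).

**Definition 2.1** *A mapping $\Xi$ from an open subset of a Euclidean space into that space is of* projection type *at $\bar u$ if, near $\bar u$,*

$$
\Xi(u)=\Phi\big(u,\Pi(Z(u))\big),
$$

*where $\Phi=\Phi(u,X)$ and $Z$ are $C^1$ and $Z'(\bar u)$ maps onto $\mathcal S^n$. It is* regular *at $\bar u$ if all the operators*

$$
W(V):=\Phi_u+\Phi_XVZ'(\bar u),\qquad V\in\partial_B\Pi(Z(\bar u)),
$$

*are nonsingular. The partial derivatives are taken at $(\bar u,\Pi(Z(\bar u)))$.*

The $W(V)$ are exactly the limits of $\Xi'(u)$ as $u\to\bar u$ with $Z(u)$ nonsingular. We use the notation $\alpha,\beta,\gamma,p,W^0,W^{\mathcal I}$ with $\bar A=Z(\bar u)$. The mapping $F$ is of projection type, and for $F$ regularity means BD-regularity.

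A second example is the normal mapping, in the sense of Robinson [19]:

$$
G(x,y,Z):=\big(\ell(x,y,Z_-),\ h(x),\ g(x)-Z_+\big).
$$

The relations

$$
S=Z_-,\qquad Z=g(x)-C-S \tag{11}
$$

give a bijection between the solutions of (3) and those of $G=w$. Let $\hat G$ be the normal mapping of the linearized system. By (11), $\bar u$ is strongly regular exactly when $\hat G$ is a *Lipschitz homeomorphism* near $(\bar x,\bar y,\bar A)$, that is, a bi-Lipschitz bijection between open neighborhoods of this point and its image.

**Lemma 2.2** *The mappings $G$ and $\hat G$ have the same operators $\tilde W(V)$ at $(\bar x,\bar y,\bar A)$ in Definition 2.1. They satisfy $\det\tilde W(V)=(-1)^{n(n+1)/2}\det W(V)$, with $W(V)$ as in (10).*

**Proof.** The first claim is immediate. For $\xi=(\Delta x,\Delta y)$, put $\mathcal H\xi=(H\Delta x-\nabla h(\bar x)\Delta y,\ h'(\bar x)\Delta x)$ and $\mathcal G\xi=g'(\bar x)\Delta x$. Then

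$$
W(V)=\begin{bmatrix}\mathcal H&-\mathcal G^*\\(I-V)\mathcal G&V\end{bmatrix},\qquad \tilde W(V)=\begin{bmatrix}\mathcal H&\mathcal G^*(I-V)\\ \mathcal G&-V\end{bmatrix}.
$$

Suppose $\mathcal H$ is invertible, and let $T=\mathcal G\mathcal H^{-1}\mathcal G^*$. The Schur complements are $I+(I-V)(T-I)$ and $-[I+(T-I)(I-V)]$. The claim follows from $\det(I+AB)=\det(I+BA)$, and it extends to all $\mathcal H$ by continuity. $\square$

**Definition 2.3** *Let $\sigma$ be a continuous function with $\sigma(\bar u)=0$. We call $\Xi$ a* Lipschitz fold at $\bar u$ along $\sigma$ *if there are open neighborhoods $\mathcal U$ of $\bar u$ and $\mathcal O$ of $\Xi(\bar u)$, and a relatively closed set $D\subset\mathcal O$, such that:*

*(a) $\Xi$ is a bi-Lipschitz bijection from each of $\mathcal U\cap\{\sigma\ge0\}$ and $\mathcal U\cap\{\sigma\le0\}$ onto $D$;*

*(b) $\Xi$ maps $\mathcal U\cap\{\sigma=0\}$ onto $\mathcal O\cap\operatorname{bd}D$.*

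A point of $\mathcal O$ then has two, one or no preimages in $\mathcal U$, according as it lies in the interior of $D$, on its boundary, or outside $D$.

### 2.3 A Local Reduction

For $0\le r\le p$, let $O_r\subset\mathcal S^p$ be the set of nonsingular matrices with $r$ positive eigenvalues. It is open and connected. A matrix $Z$ lies in the closure $\bar O_r$ if and only if

$$
\operatorname{range}Z_+\subset R\subset\ker Z_-\quad\text{for some subspace }R\text{ of dimension }r. \tag{12}
$$

Since $\Pi$ is positively homogeneous, $\mathcal V_p$ is the union of the compact connected sets $\mathcal V_p^r:=\operatorname{cl}\Pi'(O_r)$. In particular, $\mathcal V_p^0=\{0\}$ and $\mathcal V_p^p=\{I\}$.

For a linear operator $M$ on $\mathcal S^p$, not necessarily self-adjoint, define

$$
N_M(Z):=M(Z_+)-Z_-,\qquad M_V:=I+(M-I)V.
$$

We call $M$ *regular* if $M_V$ is nonsingular for every $V\in\mathcal V_p$. The sign of $\det M_V$ is then constant on $\mathcal V_p^r$, and we denote it by $\delta_r(M)$. Thus $\delta_0(M)=1$ and $\delta_p(M)=\operatorname{sign}\det M$. By compactness, all operators near a regular $M$ are regular and have the same signs.

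For nonsingular $Z$ we have $N_M(Z)=M_{\Pi'(Z)}Z$. Hence, for regular $M$, compactness and continuity give $c>0$ with

$$
\|N_M(Z)\|\ge c\|Z\|\qquad\forall\,Z\in\mathcal S^p. \tag{13}
$$

The next lemma is a form of the standard reduction to the kernel of $\bar A$ (compare [3, 13, 15]).

**Lemma 2.4** *Let $\Xi$ be of projection type and regular at $\bar u$, with $p\ge1$. There are $C^1$ local coordinates $u=\chi(v,Y)$, with $(v,Y)\in\mathbb R^d\times\mathcal S^p$ and $\chi(0,0)=\bar u$, a linear isomorphism $T$, a linear mapping $B$, and a regular operator $M$ on $\mathcal S^p$ such that*

$$
T^{-1}\big(\Xi(\chi(v,Y))-\Xi(\bar u)\big)=\big(v+BY_+,\ N_M(Y)\big)+\rho(v,Y). \tag{14}
$$

*The Lipschitz constant of $\rho$ on a ball about the origin tends to zero with the radius. Moreover, for $u=\chi(v,Y)$ near $\bar u$:*

*(a) $\lambda_i(Y)=\lambda_{|\alpha|+i}(Z(u))$ for $1\le i\le p$;*

*(b) if $Y\in O_r$, then $\operatorname{sign}\det\Xi'(u)=\delta_r(M)\operatorname{sign}\det W^0$.*

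**Proof.** Let $K$ range over the skew-symmetric matrices with zero $\alpha\alpha$, $\beta\beta$ and $\gamma\gamma$ blocks, and put $Q=Pe^K$. Consider

$$
(K,A,Y,\Gamma)\mapsto Q\operatorname{Diag}(A,Y,\Gamma)Q^T,
$$

with $A,Y,\Gamma$ symmetric. In the basis $P$, its derivative at $(0,\Lambda_\alpha,0,\Lambda_\gamma)$ is the identity on the diagonal blocks, and multiplies $K_{ij}$ by $\lambda_j-\lambda_i\ne0$ on the other blocks. So it is a local diffeomorphism.

Since $Z'(\bar u)$ is onto, there are local coordinates $(v,Y)$ in which $K,A,\Gamma$ depend only on $v$, and

$$
Z(u)=Q\operatorname{Diag}(A,Y,\Gamma)Q^T,\qquad \Pi(Z(u))=Q\operatorname{Diag}(A,Y_+,0)Q^T.
$$

This gives (a). It also shows that $\Xi(\chi(v,Y))=\Psi(v,Y,Y_+)$ for a $C^1$ mapping $\Psi(v,Y,X)$.

As $(v,Y)\to0$ with $Y$ nonsingular, the limits of the derivative of $\Xi\circ\chi$ are exactly the operators $[\Psi_v,\ \Psi_Y+\Psi_XV]$ with $V\in\mathcal V_p$. Here the partial derivatives are taken at the origin. These operators are nonsingular because $\Xi$ is regular. The choice $V=0$ gives $T:=[\Psi_v,\Psi_Y]=W^0\chi'(0)$. Define $B$ and $M$ by $T^{-1}\Psi_X=(B,M-I)$. Then

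$$
T^{-1}[\Psi_v,\ \Psi_Y+\Psi_XV]=\begin{bmatrix}I&BV\\0&M_V\end{bmatrix}.
$$

Thus $M$ is regular, and (b) follows by continuity and the compactness of $\mathcal V_p$. Finally, the remainder in (14) is a $C^1$ function of $(v,Y,Y_+)$ whose derivative vanishes at the origin. This proves the claim about $\rho$. $\square$

## 3 Strong Regularity or a Fold

### 3.1 The Homogeneous Case

Throughout this subsection, $M$ is a regular operator on $\mathcal S^p$. We prove that its signs change at most once, and that $N_M$ is injective on each region of constant sign. We begin with two operations that preserve regularity.

**Lemma 3.1** *(i) The inverse $M^{-1}$ is regular, and*

$$
\delta_r(M^{-1})=\delta_p(M)\delta_{p-r}(M),\qquad N_{M^{-1}}(-Z)=-M^{-1}N_M(Z).
$$

*(ii) Let $E\in\mathbb R^{p\times s}$ have orthonormal columns, and define $M^E(Y):=E^TM(EYE^T)E$ on $\mathcal S^s$. Then $M^E$ is regular, and $\delta_r(M^E)=\delta_r(M)$ for $0\le r\le s$. If $\operatorname{range}Z_+\subset\operatorname{range}E$, then*

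$$
(E^TZE)_\pm=E^TZ_\pm E,\qquad N_{M^E}(E^TZE)=E^TN_M(Z)E.
$$

**Proof.** (i) We have $\Pi'(-Z)=I-\Pi'(Z)$, so $V\mapsto I-V$ maps $\mathcal V_p^{p-r}$ onto $\mathcal V_p^r$. Also $(M^{-1})_{I-V}=M^{-1}M_V$. The identity for $N_{M^{-1}}$ follows from the definition.

(ii) Put $\mathcal EY=EYE^T$. Let $Y\in\mathcal S^s$ be nonsingular with $r$ positive eigenvalues. Then $Z_t=\mathcal EY-t(I-EE^T)\in O_r$ for $t>0$. By (8), $\Pi'(Z_t)\to\mathcal E\,\Pi'(Y)\mathcal E^*$ as $t\to\infty$. Hence $\mathcal EV\mathcal E^*\in\mathcal V_p^r$ for all $V\in\mathcal V_s^r$. Moreover,

$$
\det\big(I+(M-I)\mathcal EV\mathcal E^*\big)=\det\big(I+(M^E-I)V\big).
$$

This proves the first assertion. Under the range condition, $E^TZ_+E$ and $E^TZ_-E$ are positive semidefinite, and their inner product is $\langle Z_+,Z_-\rangle=0$. So they are the positive and negative parts of $E^TZE$, and the last identity follows. $\square$

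The next lemma uses the fact that any two rank-one positive semidefinite matrices are joined by a path of such matrices. The extreme rays of the nonnegative orthant have no such property.

We need Finsler's lemma [8]: if $q_1,q_2$ are quadratic forms on $\mathbb R^3$ and $q_1<0$ at every nonzero zero of $q_2$, then $q_1+\tau q_2$ is negative definite for some real $\tau$.

**Lemma 3.2** *If $\delta_1(M)=-1$, then $M(X)\prec0$ for every nonzero $X\succeq0$.*

**Proof.** It suffices to show that

$$
b(u,v):=\langle vv^T,M(uu^T)\rangle<0\qquad\text{for all nonzero }u,v\in\mathbb R^p.
$$

This is trivial for $p=1$. By Lemma 3.1(ii), applied to a plane containing $u$ and $v$, we may assume $p=2$.

On the three-dimensional space $\mathcal S^2$ consider the quadratic forms $\det Y$, which has signature $(+,-,-)$, and

$$
q(Y)=\langle Y,MY\rangle,\qquad \nu(Y)=\langle Y,\operatorname{adj}(M)Y\rangle .
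$$

Here $\operatorname{adj}(M)$ is the adjugate of the operator $M$. For a unit $Y$, the number $\nu(Y)$ is the determinant of the compression of $M$ to the plane $Y^\perp$. The determinant of a real $2\times2$ matrix is at least that of its symmetric part. Therefore

$$
\nu(Y)<0\ \Rightarrow\ q\text{ is indefinite on }Y^\perp,\qquad q\text{ is definite on }Y^\perp\ \Rightarrow\ \nu(Y)>0. \tag{15}
$$

Let $u,v$ be orthonormal. By (8), the orthogonal projectors onto $\mathbb R\,uu^T$ and onto $(vv^T)^\perp$ both belong to $\mathcal V_2^1$. So $q(uu^T)<0$ and $\nu(vv^T)<0$. In other words, $q$ and $\nu$ are negative at all nonzero points of the cone $\{\det Y=0\}$. The planes $(vv^T)^\perp$ are the tangent planes of this cone, and $q$ is indefinite on each of them by (15).

By Finsler's lemma, some form $q+\tau\det$ is definite. Hence there is a basis $Y_0,Y_1,Y_2$ in which

$$
\det=x_0^2-x_1^2-x_2^2,\qquad q=c_0x_0^2+c_1x_1^2+c_2x_2^2.
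$$

The tangent plane at $Y_0+Y_1$ is spanned by the $q$-orthogonal vectors $Y_0+Y_1$ and $Y_2$. Since $q(Y_0+Y_1)<0$, indefiniteness gives $c_2>0$. Likewise $c_1>0$.

Let $Y_*$ be a unit normal to $\operatorname{span}\{Y_1,Y_2\}$. Then $\nu(Y_*)>0$ by (15). This plane contains no rank-one matrix, so $u^TY_*u\neq0$ for all $u\ne0$. Thus $\det Y_*>0$.

By Finsler's lemma again, some form $\nu+\tau'\det$ is negative definite. Evaluation at $Y_*$ gives $\tau'<0$. Consequently

$$
\nu(Y)<0\qquad\text{whenever }Y\ne0\text{ and }\det Y\le0.
$$

Now let $u,v$ be linearly independent, and let $Y$ be a unit normal to $\operatorname{span}\{uu^T,vv^T\}$. Since $u^TYu=0$, we have $\det Y\le0$. The compression of $M$ to this plane therefore has negative determinant. In the basis $uu^T,vv^T$, this says

$$
b(u,v)\,b(v,u)>b(u,u)\,b(v,v)>0.
$$

For linearly dependent nonzero $u,v$ we already know that $b(u,v)<0$. So $b$ has no zero on the connected set $(\mathbb R^2\setminus\{0\})^2$, and it is negative there. $\square$

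**Proposition 3.3** *The sequence $\delta_0(M),\ldots,\delta_p(M)$ changes sign at most once.*

**Proof.** We use induction on $p$. The case $p=1$ is trivial, so let $p\ge2$. Compress $M$ and $M^{-1}$ to order $p-1$. By Lemma 3.1 and the induction hypothesis, each of the sequences $\delta_0,\ldots,\delta_{p-1}$ and $\delta_1,\ldots,\delta_p$ changes sign at most once.

Only the pattern $(+,-,\ldots,-,+)$ remains to be excluded. For this pattern, $\delta_1(M)=\delta_1(M^{-1})=-1$. By Lemma 3.2, both $-M$ and $-M^{-1}$ send nonzero positive semidefinite matrices to positive definite ones. Their composition is the identity, which does not have this property when $p\ge2$. $\square$

A *side* of $M$ is a nonempty set of the form $\bigcup\{\bar O_r:\delta_r(M)=\varepsilon\}$ with $\varepsilon=\pm1$. By Proposition 3.3, there are two possibilities.

* If $\det M>0$, the only side is $\mathcal S^p$.
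* If $\det M<0$, there is a unique $k\in\{1,\ldots,p\}$ with $\delta_{k-1}(M)\ne\delta_k(M)$. The sides are $\{\lambda_k\le0\}$ and $\{\lambda_k\ge0\}$.

The following lemma turns injectivity into a Lipschitz estimate.

**Lemma 3.4** *In the setting of Lemma 2.4, suppose that $N_{M'}$ is injective on a set $\mathcal C\subset\mathcal S^p$ for all $M'$ near $M$. Then $\Xi\circ\chi$ is bi-Lipschitz on the intersection of $\mathbb R^d\times\mathcal C$ with a neighborhood of the origin.*

**Proof.** Suppose injectivity holds for $\|M'-M\|\le\eta$, where $\eta>0$. For $Y,Y'\in\mathcal C$, put $A=Y_+-Y'_+$ and $R=N_M(Y)-N_M(Y')$. If $\|R\|<\eta\|A\|$, the operator

$$
M'=M-\frac{\langle A,\cdot\rangle}{\|A\|^2}R
$$

satisfies $\|M'-M\|<\eta$ and $N_{M'}(Y)=N_{M'}(Y')$, a contradiction. Thus $\|A\|\le\|R\|/\eta$.

Since $Y-Y'=R-(M-I)A$, the mapping $N_M$ is bi-Lipschitz on $\mathcal C$. Hence so is $(v,Y)\mapsto(v+BY_+,N_M(Y))$ on $\mathbb R^d\times\mathcal C$. Adding the remainder $\rho$ in (14) preserves this property near the origin. $\square$

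The next proof passes from local injectivity away from the origin to global injectivity. Arguments of this kind are classical for piecewise linear mappings [12, 20].

**Proposition 3.5** *The mapping $N_M$ is injective on each side of $M$.*

**Proof.** We use induction on $p$. The case $p=1$ is immediate. Let $p\ge2$, and fix a side $\mathcal C$. Call $Z,Z'\in\mathcal C$ *partners* if $Z\ne Z'$ and $N_M(Z)=N_M(Z')$. Let $\mathcal D$ be the set of points having a partner. By (13), $0\notin\mathcal D$.

*Step 1. If $Z\in\bar O_r$ and $Z'\in\bar O_{r'}$, with $\delta_r(M)=\delta_{r'}(M)$ and $r+r'\ne p$, then $Z$ and $Z'$ are not partners.*

Suppose $N_M(Z)=N_M(Z')$. By Lemma 3.1(i), we may assume $r+r'<p$. Choose subspaces $R,R'$ for $Z,Z'$ as in (12). If $R+R'=\{0\}$, then $Z=N_M(Z)=N_M(Z')=Z'$.

Otherwise, let the columns of $E$ be an orthonormal basis of $R+R'$. There are fewer than $p$ of them. By Lemma 3.1(ii), the matrices $E^TZE$ and $E^TZ'E$ satisfy (12) with the subspaces $E^TR$ and $E^TR'$. They therefore lie on the same side of $M^E$, and they have the same image under $N_{M^E}$. By induction they coincide. Hence $Z_+=Z'_+$, and $N_M(Z)=N_M(Z')$ then gives $Z_-=Z'_-$.

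*Step 2. Each nonzero $\bar Z\in\mathcal C$ has a neighborhood $\mathcal U$ such that $N_M$ is injective on $\mathcal U\cap\mathcal C$.*

The mapping $N_M(Z)=Z+(M-I)\Pi(Z)$ is of projection type. It is regular at $\bar Z$, because $\partial_B\Pi(\bar Z)\subset\mathcal V_p$. If $\bar Z$ is nonsingular, the inverse function theorem applies.

Otherwise, Lemma 2.4 gives a regular operator $\hat M$ of order $\dim\ker\bar Z<p$. If $\bar Z$ has $a$ positive eigenvalues, part (b) of that lemma gives $\delta_r(\hat M)=\delta_a(M)\delta_{a+r}(M)$. By part (a), $\mathcal C$ is described near $\bar Z$ by the condition that $Y$ lie on one side of $\hat M$. The induction hypothesis applies to $\hat M$ and to all nearby operators, which have the same sides. Lemma 3.4 gives the claim.

*Step 3. The set $\mathcal D$ is closed in $\mathcal C\setminus\{0\}$. If $Z$ has a partner in $\operatorname{int}\mathcal C$, then all points of $\mathcal C$ near $Z$ belong to $\mathcal D$.*

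Let $Z^j\in\mathcal D$ converge to $Z\ne0$. Their partners are bounded by (13), so a subsequence of them converges to some $Z'\in\mathcal C$ with $N_M(Z')=N_M(Z)$. Step 2 excludes $Z'=Z$. This proves the first claim.

Now let $Z'\in\operatorname{int}\mathcal C$ be a partner of $Z$. By Step 2 and invariance of domain, $N_M$ maps small neighborhoods of $Z'$ onto neighborhoods of $N_M(Z)$. This proves the second claim.

*Step 4. The case $\det M>0$.*

Here $\mathcal C=\mathcal S^p$. By Step 3, $\mathcal D$ is open and closed in the connected set $\mathcal S^p\setminus\{0\}$. A nonzero singular matrix lies in $\bar O_r$ for at least two values of $r$, so it has no partner by Step 1. Hence $\mathcal D=\emptyset$.

*Step 5. The case $\det M<0$.*

By Lemma 3.1(i), we may assume $\mathcal C=\{\lambda_k\ge0\}$. Let $\Sigma=\{\lambda_k=0\}$. The mapping

$$
Z\mapsto\big(\lambda_k(Z),\ Z-p^{-1}(\operatorname{tr}Z)I\big) \tag{16}
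$$

is a homeomorphism of $\mathcal S^p$ onto the product of $\mathbb R$ and the space of traceless matrices. The latter space has dimension at least two. So $\Sigma\setminus\{0\}$ and $\mathcal C\setminus\{0\}$ are connected.

Two points of $\Sigma$ are never partners. Indeed, both lie in $\bar O_{k-1}\cap\bar O_k$, and one of $2k-2$ and $2k$ differs from $p$, so Step 1 applies. Any partner of a point of $\Sigma$ therefore lies in $\operatorname{int}\mathcal C$. By Step 3, $\mathcal D\cap\Sigma$ is open and closed in $\Sigma\setminus\{0\}$.

We exhibit a point of $\Sigma\setminus\{0\}$ without a partner. Let $u$ be a unit vector.

* If $k\ge2$, take $Z=uu^T\in\Sigma\cap\bar O_p$. Every point of $\mathcal C$ lies in some $\bar O_{r'}$ with $r'\ge k$, so Step 1 applies with $r=p$.
* If $k=1$, take $Z=-uu^T\in\Sigma$. A partner $Z'$ would have $Z'_+\ne0$, and then $N_M(Z')\prec0$ by Lemma 3.2. But $N_M(Z)=Z$ is singular.

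It follows that $\mathcal D\cap\Sigma=\emptyset$, so all partners lie in $\operatorname{int}\mathcal C$. By Step 3, $\mathcal D$ is open and closed in $\mathcal C\setminus\{0\}$. Since it misses $\Sigma\setminus\{0\}$, it is empty. $\square$

### 3.2 The Nonlinear Case

We use the standard properties of the Brouwer degree; see [6].

**Theorem 3.6** *Let $\Xi$ be of projection type at $\bar u$. Then $\Xi$ is regular at $\bar u$ if and only if one of the following holds.*

*(i) $\Xi$ is a Lipschitz homeomorphism near $\bar u$.*

*(ii) For some $k\in\{1,\ldots,p\}$, $\Xi$ is a Lipschitz fold at $\bar u$ along $\sigma(u)=\lambda_{|\alpha|+k}(Z(u))$.*

*The product $\det W^0\cdot\det W^{\mathcal I}$ is positive in case (i) and negative in case (ii).*

**Proof.** The two cases exclude each other. In either case there is $c>0$ such that $\|\Xi'(u)\xi\|\ge c\|\xi\|$ for all $\xi$ and all $u$ near $\bar u$ with $Z(u)$ nonsingular. Passing to limits gives regularity.

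Conversely, let $\Xi$ be regular. If $p=0$, then $W^0=W^{\mathcal I}$ and the inverse function theorem gives (i). Let $p\ge1$, and take $M$ from Lemma 2.4. By part (b) of that lemma, $\det M$ has the sign of $\det W^0\cdot\det W^{\mathcal I}$.

If $\det M>0$, Proposition 3.5 and Lemma 3.4 show that $\Xi$ is bi-Lipschitz near $\bar u$. Invariance of domain gives (i).

Suppose $\det M<0$, and let the sign change at $k$. The same two results and Lemma 2.4(a) show that, near $\bar u$, $\Xi$ is bi-Lipschitz on each of $\{\sigma\ge0\}$ and $\{\sigma\le0\}$. It remains to compare the two images.

By (16), $\sigma$ is the first of a system of continuous local coordinates centered at $\bar u$. Let $\mathcal B$ be a small open ball about $\bar u$ in these coordinates. Let $\mathcal B^+,\mathcal B^0,\mathcal B^-$ be its parts where $\sigma$ is positive, zero and negative. The sets $\Xi(\mathcal B^\pm)$ are open by invariance of domain. Also, for either sign,

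$$
u\in\mathcal B^0\ \Longrightarrow\ \Xi(u)\notin\operatorname{int}\Xi(\mathcal B^\pm\cup\mathcal B^0). \tag{17}
$$

Otherwise, invariance of domain applied to the continuous inverse would make $u$ an interior point of $\mathcal B^\pm\cup\mathcal B^0$.

The point $\bar u$ lies in both closed halves, so $\Xi(\bar u)\notin\Xi(\operatorname{bd}\mathcal B)$. Choose an open ball $\mathcal O$ about $\Xi(\bar u)$ that misses $\Xi(\operatorname{bd}\mathcal B)$. Then $d_0=\deg(\Xi,\mathcal B,w)$ is independent of $w\in\mathcal O$.

By injectivity, the connected set $\Xi(\mathcal B^\pm)$ misses $\Xi(\operatorname{bd}\mathcal B^\pm)$. So $\deg(\Xi,\mathcal B^\pm,\cdot)$ is constant on it. Evaluating at the image of a smooth point and using Lemma 2.4(b), we find the value $\mp\varepsilon$, where $\varepsilon=\operatorname{sign}\det W^0$. Let $\mathbf 1_\pm$ be the indicator function of $\Xi(\mathcal B^\pm)$. Additivity of the degree gives

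$$
d_0=\varepsilon\big(\mathbf 1_-(w)-\mathbf 1_+(w)\big)\qquad\forall\,w\in\mathcal O\setminus\Xi(\mathcal B^0).
$$

If $d_0\ne0$, one of the sets $\Xi(\mathcal B^\pm\cup\mathcal B^0)$ contains $\mathcal O$. This contradicts (17) at $\bar u$. Hence $d_0=0$, and

$$
D:=\mathcal O\cap\Xi(\mathcal B^+\cup\mathcal B^0)=\mathcal O\cap\Xi(\mathcal B^-\cup\mathcal B^0).
$$

This set equals $\mathcal O\cap\Xi(\operatorname{cl}\mathcal B^+)$, so it is closed in $\mathcal O$. By (17) and the openness of $\Xi(\mathcal B^+)$, its boundary in $\mathcal O$ is $\mathcal O\cap\Xi(\mathcal B^0)$. Definition 2.3 holds with $\mathcal U=\mathcal B\cap\Xi^{-1}(\mathcal O)$. $\square$

We can now prove the main result.

**Theorem 3.7** *Let $\bar u$ be any KKT triple of (3). Then $\bar u$ is BD-regular if and only if one of the following holds.*

*(i) $\bar u$ is strongly regular.*

*(ii) For some $k\in\{1,\ldots,|\beta|\}$, $F$ is a Lipschitz fold at $\bar u$ along $\lambda_{|\alpha|+k}(g(x)-S)$.*

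*In case (i), $\det W^0\cdot\det W^{\mathcal I}>0$ and $F$ is a Lipschitz homeomorphism near $\bar u$.*

*In case (ii), $\det W^0\cdot\det W^{\mathcal I}<0$. There are then open neighborhoods $\mathcal U$ of $\bar u$ and $\mathcal O$ of $0$, a relatively closed set $D\subset\mathcal O$, and Lipschitz mappings $u^+,u^-:D\to\mathcal U$ with these properties:*

* *The solution set of (3) in $\mathcal U$ is $\{u^+(w),u^-(w)\}$ for $w\in D$, and it is empty for $w\in\mathcal O\setminus D$.*
* *The two solutions coincide exactly on $D\cap\operatorname{bd}D$.*
* *Both $\operatorname{int}D$ and $\mathcal O\setminus D$ contain points arbitrarily close to $0$.*

**Proof.** By Lemma 2.2, if one of $F,G,\hat G$ is regular, then so are the others, and their products $\det W^0\cdot\det W^{\mathcal I}$ agree. Strong regularity says that $\hat G$ is a Lipschitz homeomorphism. Theorem 3.6, applied to $F$ and $\hat G$, thus proves everything except the description of the solution set.

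In case (ii), $G$ is also a fold. Composing its two inverse branches with $(x,y,Z)\mapsto(x,y,Z_-)$ defines $u^\pm$. Choose $\mathcal U$ and $\mathcal O$ so small that $(x,y,g(x)-C-S)$ lies in the fold neighborhood of $G$ whenever $(x,y,S)\in\mathcal U$ and $w\in\mathcal O$. Then shrink $\mathcal O$, and intersect $D$ with it, so that $u^\pm$ take values in $\mathcal U$.

The first two properties follow from the bijection (11). For the third, we have $0\in\operatorname{bd}D$. Moreover, $G$ maps points $(\bar x,\bar y,Z)$, with $Z$ nonsingular and close to $\bar A$, into $\operatorname{int}D$. $\square$

**Corollary 3.8** *For a KKT triple $\bar u$ of (3), the following are equivalent.*

*(i) $\bar u$ is strongly regular.*

*(ii) $\bar u$ is BD-regular and $\det W^0\cdot\det W^{\mathcal I}>0$.*

*(iii) $\bar u$ is BD-regular, and each neighborhood of $\bar u$ contains a solution of (3) for all sufficiently small $w$.*

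*(iv) $\bar u$ is BD-regular, and some neighborhood of $\bar u$ contains at most one solution of (3) for all sufficiently small $w$.*

**Proof.** In case (i) of Theorem 3.7, $G$ is a Lipschitz homeomorphism by Lemma 2.2 and Theorem 3.6, so all four statements hold. In case (ii), and when BD-regularity fails, none holds. $\square$

The Aubin property of the solution mapping of (3) makes $G$ metrically regular. This gives local solvability and a uniform bound on the inverse of $G'$ at nearby smooth points, and hence gives (iii). So for system (3), the implication (iii) $\Rightarrow$ (i) contains the corresponding results of [5, 13].

In the next two examples, $\mathcal X=\mathcal S^n$, there are no equality constraints, $g(X)=X$, $\varphi=M$ is linear, and $\bar u=(0,0)$. Then (10) gives $\det W(V)=\det M_V$ for every linear $V$. The first example shows that every crease allowed by Theorem 3.7 occurs.

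**Example 3.9** Fix $k\in\{1,\ldots,n\}$, put $c=(k-\frac12)^{-1}$, and consider the nonconvex quadratic SDP

$$
\min\ \tfrac12\|X\|^2-\tfrac c2(\operatorname{tr}X)^2\quad\text{s.t.}\quad X\succeq0.
$$

Here $M(X)=X-c(\operatorname{tr}X)I$. For $V\in\mathcal V_n^r$, formula (8) gives $\langle I,V(I)\rangle=r$. Hence $\det M_V=1-cr\ne0$. The origin is BD-regular, and $F$ is a fold along $\lambda_k(X-S)$. Both facts persist under small perturbations of $M$.

The second example shows that the homeomorphism case cannot be derived from Clarke's inverse function theorem. It also shows that, for variational inequalities, nonsingularity of $\partial F(\bar u)$ cannot be added to the list in Corollary 3.8.

**Example 3.10** Let $n=2$. In the orthonormal basis

$$
\frac1{\sqrt2}\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\frac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\frac1{\sqrt2}\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\text{let}\quad M=\begin{bmatrix}-1&-2&0\\2&2&0\\0&0&2\end{bmatrix}.
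$$

Then $\det M=4$. The forms in the proof of Lemma 3.2 are

$$
q=-x_0^2+2x_1^2+2x_2^2,\qquad \nu=4x_0^2-2x_1^2+2x_2^2.
$$

Both are positive at rank-one matrices, where $x_0^2=x_1^2+x_2^2$. By (8), each $V\in\mathcal V_2^1$ is a convex combination of the projectors onto $\mathbb R\,uu^T$ and $(vv^T)^\perp$ for some orthonormal $u,v$. These projectors differ by an operator of rank one. So $\det M_V$ is a convex combination of $q(uu^T)$ and $\nu(vv^T)$, and is positive. By Corollary 3.8, the origin is strongly regular.

On the other hand, the average of the projectors onto $\mathbb R\,e_1e_1^T$ and $\mathbb R\,e_2e_2^T$ is $V=\operatorname{Diag}(\frac12,0,\frac12)$. The first two columns of $M_V$ both equal $(0,1,0)^T$. Thus $\partial F(\bar u)$ contains a singular element.

### 3.3 Primal and Dual Second-Order Conditions

We now relate folds to the local duality of [16]. For $\Delta=(\Delta x,\Delta y,\Delta S)$, write

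$$
\tilde X=P^T(g'(\bar x)\Delta x)P,\qquad \tilde S=P^T\Delta S\,P.
$$

Let $\Upsilon_B(T,Y)=2\langle T,YB^\dagger Y\rangle$ be the sigma term of [21], where $B^\dagger$ is the Moore–Penrose inverse. Consider two conditions at $\bar u$.

**(P)** $\langle\Delta x,H\Delta x\rangle+\Upsilon_{g(\bar x)}(\bar S,g'(\bar x)\Delta x)\ge0$ whenever $h'(\bar x)\Delta x=0$, $\tilde X_{\beta\gamma}=0$, $\tilde X_{\gamma\gamma}=0$ and $\tilde X_{\beta\beta}\succeq0$.

**(D)** $\langle\Delta x,H\Delta x\rangle+\Upsilon_{\bar S}(g(\bar x),\Delta S)\ge0$ whenever $H\Delta x=\nabla h(\bar x)\Delta y+\nabla g(\bar x)\Delta S$, $\tilde S_{\alpha\alpha}=0$, $\tilde S_{\alpha\beta}=0$ and $\tilde S_{\beta\beta}\succeq0$.

For $\varphi=\nabla f$, these are the second-order necessary conditions for (1) and (2), respectively.

**Theorem 3.11** *In case (ii) of Theorem 3.7, both (P) and (D) fail. Consequently, if either of them holds at a KKT triple of (3), then BD-regularity and strong regularity are equivalent at that triple.*

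**Proof.** Assume case (ii). Let $\mathcal K$ be the space of all $\Delta$ for which $W^0\Delta$ vanishes except in the $\beta\beta$ block, in the basis $P$, of its last component. By (9) and (10), it is defined by

$$
\begin{gathered}
H\Delta x=\nabla h(\bar x)\Delta y+\nabla g(\bar x)\Delta S,\qquad h'(\bar x)\Delta x=0,\\
\tilde S_{\alpha\alpha}=0,\quad\tilde S_{\alpha\beta}=0,\quad\tilde X_{\beta\gamma}=0,\quad\tilde X_{\gamma\gamma}=0,\\
\lambda_i\tilde S_{ij}+|\lambda_j|\tilde X_{ij}=0\qquad(i\in\alpha,\ j\in\gamma).
\end{gathered} \tag{18}
$$

The remaining block of $W^0\Delta$ is $\tilde X_{\beta\beta}$. Since $W^0$ is nonsingular, $\Delta\mapsto\tilde X_{\beta\beta}$ is an isomorphism of $\mathcal K$ onto $\mathcal S^p$. Define $M$ on $\mathcal S^p$ by $M(\tilde X_{\beta\beta})=\tilde S_{\beta\beta}$ for $\Delta\in\mathcal K$.

Put $\mathcal EY=(0,0,P_\beta YP_\beta^T)$ and $\mathcal R\Delta=\tilde X_{\beta\beta}-\tilde S_{\beta\beta}$. Then $W(V)=W^0-\mathcal EV_\beta\mathcal R$ and $\mathcal R(W^0)^{-1}\mathcal E=I-M$. Hence

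$$
\det W(V)=\det W^0\cdot\det M_{V_\beta}.
$$

So $M$ is regular and $\det M<0$.

For $\Delta\in\mathcal K$, the equations (18) give

$$
\langle\Delta x,H\Delta x\rangle=\langle\tilde X_{\beta\beta},\tilde S_{\beta\beta}\rangle+2\langle\tilde X_{\alpha\gamma},\tilde S_{\alpha\gamma}\rangle .
$$

They also show that the two sigma terms agree:

$$
2\sum_{i\in\alpha,j\in\gamma}\frac{|\lambda_j|}{\lambda_i}\tilde X_{ij}^2=2\sum_{i\in\alpha,j\in\gamma}\frac{\lambda_i}{|\lambda_j|}\tilde S_{ij}^2=-2\langle\tilde X_{\alpha\gamma},\tilde S_{\alpha\gamma}\rangle .
$$

Thus, on $\mathcal K$, the quadratic forms in (P) and (D) both equal $\langle\tilde X_{\beta\beta},\tilde S_{\beta\beta}\rangle$.

By Theorem 3.6, $N_M$ is a fold at $0$ along some $\lambda_k$. For small $t>0$, the point $-tI=N_M(-tI)$ therefore has a preimage $Z$ with $\lambda_k(Z)\ge0$. We have $Z_+\ne0$, since otherwise $Z=N_M(Z)=-tI$. Consequently

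$$
\langle Z_+,MZ_+\rangle=\langle Z_+,N_M(Z)\rangle=-t\operatorname{tr}Z_+<0.
$$

The element of $\mathcal K$ with $\tilde X_{\beta\beta}=Z_+$ violates (P). By Lemma 3.1(i), the same argument applies to $M^{-1}$ and gives $S_0\succeq0$ with $\langle S_0,M^{-1}S_0\rangle<0$. The element of $\mathcal K$ with $\tilde S_{\beta\beta}=S_0$ violates (D). $\square$

**Corollary 3.12** *The equivalence (5) holds at a KKT triple $\bar u$ in each of the following cases.*

*(a) $\langle d,Hd\rangle\ge0$ for all $d$, as in convex quadratic SDP.*

*(b) $\varphi=\nabla f$ and $\bar x$ is a local minimizer of (1).*

*(c) $\varphi=\nabla f$, the functions $f,g,h$ are $C^3$, and $\bar u$ is a local maximizer of (2).*

**Proof.** Let $\bar u$ be BD-regular. In case (a), condition (P) holds because the sigma term is nonnegative. For the other cases we use the following standard fact [3, Sec. 5.3], [21]: at a constraint nondegenerate local minimizer of a $C^2$ problem of the form (1), the multiplier is unique and (P) holds.

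(b) Primal nondegeneracy means that the equations $\nabla h(\bar x)\Delta y+\nabla g(\bar x)\Delta S=0$ and $P_\alpha^T\Delta S=0$ have only the zero solution. Any solution satisfies $W^0(0,\Delta y,\Delta S)=0$. So nondegeneracy holds, and hence so does (P).

(c) By [16, Prop. 3.5(i)], nondegeneracy for (2) means that the equations $Hd=0$, $h'(\bar x)d=0$ and $P_\gamma^T(g'(\bar x)d)=0$ force $d=0$. Any solution satisfies $W^{\mathcal I}(d,0,0)=0$, so nondegeneracy holds. The multiplier for minimizing $-L$ in (2) is $(0,g(\bar x))$. The Hessian form of the corresponding Lagrangian is

$$
-\langle\Delta x,H\Delta x\rangle+2\langle\Delta x,\nabla h(\bar x)\Delta y+\nabla g(\bar x)\Delta S\rangle .
$$

On the linearized equality constraints of (2), it equals $\langle\Delta x,H\Delta x\rangle$. Thus condition (P) for problem (2) is exactly (D). $\square$

## 4 Comparison with NLP

Neither (6) nor (7) holds in NLP. Consider

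$$
\min\ -\tfrac12\|x\|^2\quad\text{s.t.}\quad x\in\mathbb R^p_+
$$

at the origin. All elements of the B-subdifferential have determinant $\pm1$. For even $p$, the determinants of $W^0$ and $W^{\mathcal I}$ agree. Yet the perturbed system $-x-s=a$, $\min(x,s)=0$ has $2^p$ solutions whenever $a<0$ componentwise.

This does not conflict with Theorem 3.7. If two or more active inequalities are written as one diagonal matrix constraint, primal nondegeneracy fails, and so does BD-regularity.

Small bounds on the number of solutions are known for linear complementarity problems whose principal minors have prescribed signs, as in Kojima and Saigal [10]. The zero–one–two alternative is also familiar from the theorem of Ambrosetti and Prodi [1]. For the semidefinite cone, Proposition 3.3 shows that nonsingularity itself restricts the signs.

The determinant test has a version that covers NLP as well. Replace $\mathcal S^n_+$ in (3) and (4) by $\mathcal S^{n_1}_+\times\cdots\times\mathcal S^{n_J}_+$, where blocks of order one represent scalar inequalities. For $\mathcal J\subset\{1,\ldots,J\}$, let $W^{[\mathcal J]}$ be the operator (10) with $V_\beta=I$ in the blocks belonging to $\mathcal J$ and $V_\beta=0$ in the others.

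**Theorem 4.1** *A KKT triple of the system with $J$ blocks is strongly regular if and only if it is BD-regular and the determinants of all the operators $W^{[\mathcal J]}$ have the same sign.*

**Proof.** Regard the product space as a space of block diagonal matrices. The projection, its B-subdifferential, and the spectral coordinates in Lemma 2.4 are products over the blocks. Hence Lemmas 2.2, 2.4, 3.1 and 3.4 and inequality (13) hold with the same proofs, with three changes of notation:

* $\mathcal S^p$ becomes $\prod_j\mathcal S^{p_j}$, where $p_j$ is the dimension of the kernel of the $j$th block of $\bar A$.
* The index $r$ becomes the vector $(r_1,\ldots,r_J)$ counting the positive eigenvalues in each block.
* Eigenvalues, the subspaces in (12), and the matrix $E$ are taken blockwise.

If the triple is strongly regular, $\hat G$ is a Lipschitz homeomorphism. Its derivatives at nearby smooth points have uniformly bounded inverses. Their determinants all have the sign of its local degree. Passing to limits and using Lemma 2.2 proves necessity.

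For sufficiency, we may assume that some $p_j$ is positive, since otherwise the inverse function theorem applies. Let $M$ be the reduced operator of $\hat G$. By hypothesis, $\delta_r(M)=1$ whenever $r_j\in\{0,p_j\}$ for all $j$.

Fix a block $j$ with $p_j\ge1$, and fix $V_i\in\mathcal V_{p_i}^{r_i}$ for $i\ne j$. Let $V$ be the product operator with variable $j$th component $V_j$, and let $V_*$ be its value for $V_j=0$. If $\mathcal E$ is the inclusion of the $j$th block, then

$$
\det M_V=\det M_{V_*}\cdot\det M'_{V_j},\qquad M':=I+\mathcal E^*M_{V_*}^{-1}(M-I)\mathcal E.
$$

So $M'$ is a regular operator on $\mathcal S^{p_j}$. By Proposition 3.3, $\delta_r(M)$ changes sign at most once as $r_j$ runs from $0$ to $p_j$. Applying this to one coordinate after another gives $\delta_r(M)=1$ for all $r$.

We claim that $N_M$ is injective for every regular operator on such a product whose signs are all $+1$. We use induction on $p=\sum_jp_j$, the case $p=1$ being immediate. Let $p\ge2$, and follow the proof of Proposition 3.5 with $\mathcal C$ equal to the whole space. Inverses, compressions, local reductions and small perturbations of $M$ again have all signs $+1$. The induction hypothesis therefore applies in Steps 1 and 2.

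Step 1 excludes partners in $\bar O_r\times\bar O_{r'}$ unless $\sum_j(r_j+r'_j)=p$. Steps 2 and 3 show that the points with a partner form an open and closed subset of the connected punctured space. A nonzero singular matrix lies in $\bar O_r$ for two vectors $r$ with different sums, so it has no partner. This proves the claim.

By Lemma 3.4 and invariance of domain, $\hat G$ is a Lipschitz homeomorphism. Hence the triple is strongly regular. $\square$

When all $n_j=1$, the operators $W^{[\mathcal J]}$ exhaust the B-subdifferential, and Theorem 4.1 reduces to Robinson's determinant criterion for NLP [18, 19]. In general, once BD-regularity is known, at most $2^J$ signs have to be compared, independently of the orders of the blocks.

## 5 Conclusion

For a KKT system with one semidefinite constraint, a Lipschitz fold is the only obstruction to the equivalence of BD-regularity and strong regularity. The determinants of $W^0$ and $W^{\mathcal I}$ detect it. It is excluded by local solvability, by local uniqueness, and by either the primal or the dual second-order necessary condition. The equivalence for convex quadratic SDP in [16] is a special case.

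With several constraints, more complicated singularities occur, but the determinant test extends. We have not studied the cost of verifying BD-regularity itself, which in general involves infinitely many matrices.

## References

[1] A. Ambrosetti and G. Prodi, *On the inversion of some differentiable mappings with singularities between Banach spaces*, Ann. Mat. Pura Appl. 93 (1972), pp. 231–246.

[2] C. Bao, C. Ding, F. Feng and J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] Z.X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim. 19 (2008), pp. 370–396.

[5] L. Chen, R. Chen, D. Sun and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, arXiv:2408.08232.

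[6] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[7] F. Feng, C. Ding and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, preprint, 2024.

[8] P. Finsler, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv. 9 (1937), pp. 188–192.

[9] H. Gfrerer and J.V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684.

[10] M. Kojima and R. Saigal, *On the number of solutions to a class of linear complementarity problems*, Math. Programming 17 (1979), pp. 136–139.

[11] L. Kong, L. Tunçel and N. Xiu, *Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming*, J. Optim. Theory Appl. 148 (2011), pp. 364–389.

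[12] D. Kuhn and R. Löwen, *Piecewise affine bijections of $\mathbb R^n$, and the equation $Sx^+-Tx^-=y$*, Linear Algebra Appl. 96 (1987), pp. 109–129.

[13] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

[14] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.

[15] J.-S. Pang, D. Sun and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Math. Oper. Res. 28 (2003), pp. 39–63.

[16] H. Qi, *Local duality of nonlinear semidefinite programming*, Math. Oper. Res. 34 (2009), pp. 124–141. Statement numbers refer to the version of January 6, 2008.

[17] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Math. Oper. Res. 18 (1993), pp. 227–244.

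[18] S.M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. 5 (1980), pp. 43–62.

[19] S.M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. 17 (1992), pp. 691–714.

[20] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.

[21] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res. 31 (2006), pp. 761–776.
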